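# Chaotic Monte Carlo computation: one generator for all integrands of critical smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Umeno showed that a chaotic random-number generator integrates with mean square error $O(1/N^2)$ when the integrand satisfies an exact relation with the correlations of the generator. We show that this rate can be obtained on a whole function space at once, with any prescribed ergodic dynamics. Every ergodic map of a nonatomic standard probability space, invertible or not, is conjugate to a volume-preserving map of $[0,1]^s$ whose orbits integrate every function in the Sobolev space $H^{s/2}$ with mean square error $O(1/N^2)$. This applies in particular to every Chebyshev map. The bound holds for all $N$ and has no logarithmic factor. We give a necessary and sufficient condition for an isotropic smoothness class to admit such a generator, and it shows that $H^{s/2}$ cannot be enlarged within this family. For the Hilbert space of any continuous reproducing kernel, we obtain the same rate with a constant independent of the dimension. The conjugacies are measurable, and the results are existence theorems.

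## 1 Introduction

An orbit of a chaotic map is equidistributed, but its points are correlated. Umeno [1] observed that the correlations can cancel the leading term of the Monte Carlo error. The mean square error then falls from $1/N$ to $1/N^2$. He called this *superefficiency*, characterized it by the vanishing of a sum of correlations, and gave examples for Chebyshev maps. His condition ties the integrand to the generator, and for a Chebyshev map it fails even for the integrand $x$. Yang, Yao, Umeno and Biglieri [2] later treated more integrands by an approximate method, with rates between $1/N$ and $1/N^2$.

In ergodic theory, superefficiency means that the centered integrand is an $L^2$ coboundary [3]. Adams and Rosenblatt [4] constructed, for each bounded mean-zero function, an ergodic map for which it is a coboundary. Their map can be weakly mixing if the function is not a finite step function. Ber, Borst, Borst and Sukochev [5] treated finitely many bounded functions simultaneously. In these theorems the dynamics is built to fit the functions.

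If the points need not form an orbit of a given system, the rate $1/N^2$ is known on large spaces. Scrambled nets [6] and sampling along a Hilbert curve [7] are examples. Recently Ercan [8] obtained equal-weight randomized rules with optimal Sobolev rates, and with mean square error at most $2.038\Delta^2/N^2$ on the unit ball of a reproducing kernel space whose feature map has diameter $\Delta$. Bakhvalov's lower bound [9] shows that no randomized rule attains $1/N^2$ on a Sobolev ball of smoothness below $s/2$.

The purpose of this paper is to reach this threshold with a single deterministic recursion $X_{n+1}=F(X_n)$ on the integration domain, where $F$ is isomorphic to any ergodic map chosen in advance. The generator has no auxiliary memory, and its only random input is $X_0$. To our knowledge, no mixing map was previously known to be superefficient for all smooth integrands.

The proof uses several earlier ideas. Successive modification on Rokhlin towers is familiar from the Jewett–Krieger theorem [10]. Our rounding step combines the balancing theorem of Kulkarni, Reis and Rothvoss [11] with the binary rounding of Lovász, Spencer and Vesztergombi [12]. Related halving schemes appear in [13, 14], and blockwise cancellation of discrepancy appears in [15]. We add a way to close each block exactly, using only information available to a noninvertible map, while encoding the state of that map in the sample point.

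Section 2 fixes the setting. Section 3 states the main theorem, proves its necessity part, and gives a general sufficient condition. Section 4 constructs the generator. Sections 5 and 6 treat Sobolev spaces and reproducing kernels. Section 7 interprets the result in terms of diffusion, and Section 8 concludes. The inductive step of the construction is derived in the appendices.

## 2 Chaos-Based Integration and Conjugate Generators

Let $F$ preserve Lebesgue measure on $\Omega=[0,1]^s$. Take $X_0$ uniform and $X_{n+1}=F(X_n)$. For $B\in L^2(\Omega)$, write $\langle B\rangle=\int_\Omega B\,dx$ and

$$
\sigma_B(N)=\mathbb E\Big|\frac1N\sum_{n=0}^{N-1}B(X_n)-\langle B\rangle\Big|^2. \tag{1}
$$

We call $F$ *superefficient for $B$* if $\sigma_B(N)=O(N^{-2})$. For real $B$ with exponentially decaying correlations $c_j(B)=\langle B\cdot B\circ F^j\rangle-\langle B\rangle^2$, Umeno's theorem says that this happens exactly when

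$$
c_0(B)+2\sum_{j\ge1}c_j(B)=0. \tag{2}
$$

Without any decay assumption, superefficiency is equivalent [3] to the existence of $g\in L^2$ with

$$
B-\langle B\rangle=g-g\circ F\quad\text{a.e.} \tag{3}
$$

Under (3) the sum in (1) telescopes, so

$$
\sigma_B(N)\le 4\|g\|_2^2/N^2\qquad(N\ge1). \tag{4}
$$

If $g\in L^q$ for every finite $q$, the Borel–Cantelli lemma gives $g(X_N)=O(N^\delta)$ almost surely for every $\delta>0$. The error along almost every individual orbit is then $O(N^{-1+\delta})$.

By an *ergodic system* we mean an ergodic measure-preserving map $T$, not necessarily invertible, of a nonatomic standard probability space $(Y,\mathcal A,P)$. A *conjugate of $T$ on $\Omega$* is a map $F=\Psi\circ T\circ\Psi^{-1}$, where $\Psi:Y\to\Omega$ is an isomorphism of measure spaces modulo null sets. It has the same entropy and mixing properties as $T$.

## 3 Condition for Universal Superefficiency

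Let $H^{s/2}(\Omega)$ be the space of restrictions to $\Omega$ of functions in $H^{s/2}(\mathbb R^s)$, with the quotient norm. For a positive nondecreasing function $w$ on $[0,\infty)$, let $H_w$ be the space of periodic functions with

$$
\|B\|_w^2=\sum_{k\in\mathbb Z^s}w(|k|_\infty)\,|\widehat B(k)|^2<\infty .
$$

**Theorem 1 (Universal Superefficiency).** *Let $s\ge1$.*

**(a)** *Every ergodic system has a conjugate $F$ on $\Omega$ with the following property. For every $B\in H^{s/2}(\Omega)$, Eq. (3) has a solution $g\in\bigcap_{q<\infty}L^q$, and*

$$
\sigma_B(N)\le \frac{C_s\|B\|_{H^{s/2}}^2}{N^2}\qquad\text{for all }N\ge1. \tag{5}
$$

*The constant $C_s$ depends only on $s$.*

**(b)** *The following statements are equivalent.*

1. *Some volume-preserving map of $\Omega$ is superefficient for all $B\in H_w$.*
2. *Every ergodic system has a conjugate on $\Omega$ that is superefficient for all $B\in H_w$.*
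3. *The weight satisfies*

$$
\inf_{t\ge1}\,w(t)/t^s>0. \tag{6}
$$

We first prove (b), assuming (a). Condition (6) gives $H_w\subset H^{s/2}(\Omega)$, so statement 3 implies statement 2. Statement 2 plainly implies statement 1.

For the remaining implication we use the classical Fejér kernel argument (see [16]). Let $\mathcal X$ be a Banach space that embeds continuously in $L^2$ and contains the characters $e_k(x)=e^{2\pi i k\cdot x}$. Suppose $F$ is superefficient for all its members. The uniform boundedness principle gives a constant $c$ with $N^2\sigma_B(N)\le c\|B\|_{\mathcal X}^2$ for all $B$ and $N$.

Fix $n\ge2$ and put $\varphi_k=\prod_i(1-|k_i|/n)_+$. The function $\sum_k\varphi_ke_k$ is nonnegative and equals $\sum_k\varphi_k=n^s$ at the origin. Expanding the squares and keeping the diagonal terms gives

$$
\sum_{k\ne0}\varphi_k\Big|\sum_{t<N}e_k(X_t)\Big|^2\ge Nn^s-N^2 .
$$

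For $N=\lfloor n^s/2\rfloor$, the right side is at least $n^{2s}/6$. Taking expectations, we obtain

$$
\max_{0<|k|_\infty<n}\|e_k\|_{\mathcal X}^2\ge \frac{n^s}{6c}. \tag{7}
$$

For $\mathcal X=H_w$ this reads $w(n-1)\ge n^s/(6c)$, which implies (6). This proves (b).

In particular, (a) fails for $H^r$ with any $r<s/2$. By (a) and (7), one generator can serve all Lipschitz integrands exactly when $s\le2$. No generator serves all continuous integrands.

Part (a) follows from a theorem on the unit interval. For functions $f,\psi$ on $[0,1]$, write $\psi[f]=\int_0^1f\psi\,dx$.

**Theorem 2 (Multiscale Condition).** *Let $\mathcal H$ be a real vector space with a linear map into $L^2[0,1]$. Denote an element and its image by the same letter $f$. Let $0=j_0<j_1<\cdots$ be integers, and let $Q_0,Q_1,\dots$ be nonnegative quadratic forms on $\mathcal H$ with*

$$
\|f\|_*^2:=\sum_{i\ge0}Q_i(f)<\infty .
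$$

*Assume that*

$$
|(u-v)[f]|^2\le Q_i(f)\qquad(f\in\mathcal H) \tag{8}
$$

*whenever $u,v$ are probability densities on $[0,1]$, bounded by $2^{j_{i+1}+1}$, that vanish outside a common interval of length at most $2^{1-j_i}$.*

*Then for every ergodic system there is an isomorphism $\Phi:Y\to[0,1]$ such that, for every $f\in\mathcal H$,*

$$
f\circ\Phi-\int_0^1f\,dx=g_f-g_f\circ T,\qquad
\|g_f\|_2\le 8.5\,\|f\|_*, \tag{9}
$$

*with $g_f\in\bigcap_{q<\infty}L^q(P)$.*

## 4 Construction of the Generator

We assign to each state a probability density on $[0,1]$, and then shrink these densities to points.

### 4.1 Notation

A *cell of level $\ell$* is a dyadic interval of length $2^{-\ell}$, and $U_C$ is the uniform density on a cell $C$. Let $r_\ell$ be the Rademacher function, equal alternately to $+1$ and $-1$ on the cells of level $\ell$. Define

$$
\mathcal M_\ell=\{\theta U_C+(1-\theta)U_{C'}:\ C,C'\text{ equal or adjacent cells of level }\ell,\ \theta\in2^{-\ell}\mathbb Z\cap[0,1]\}.
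$$

A density of the form $U_C$ is called *pure*.

Apply (8) to the successive ancestors, of levels $j_0,\dots,j_a$, of a cell of level $j_a$. The Cauchy–Schwarz inequality and averaging over cells give

$$
|(u-1)[f]|\le\sqrt a\,\|f\|_* \tag{10}
$$

for every probability density $u$ that is constant on the cells of level $j_a$.

A real random variable $X$ has *variance proxy* $v$ if $\mathbb Ee^{\lambda X}\le e^{\lambda^2v/2}$ for all real $\lambda$. In that case

$$
\mathbb EX=0,\qquad \|X\|_2\le\sqrt v,\qquad \|X\|_q\le c_q\sqrt v,\qquad P(|X|>x)\le2e^{-x^2/(2v)}.
$$

Proxies add when each summand satisfies its bound conditionally on the preceding ones.

We work in the natural extension $\widetilde T$ of $T$, which is invertible and ergodic. A random variable $Z$ there defines a stationary sequence $Z_t=Z\circ\widetilde T^{-t}$, $t\in\mathbb Z$. We call $Z$ *adapted* if it is $\mathcal A$-measurable, that is, a function on $Y$. Then $Z_t=Z\circ T^{|t|}$ for $t\le0$. Hence any measurable function of the present and past values of adapted sequences is adapted. Note that the time $t$ runs against the direction of $T$.

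A *block system of size $K$* is a shift-covariant random partition of $\mathbb Z$ into intervals of length $K$ or $K+1$. We require that the position of time $0$ in its block, and the length of that block, be adapted. Appendix B shows that block systems exist for all $K\ge2$.

### 4.2 Approximate generators

An *approximation of level $\ell$* consists of a block system of size $K\ge2^{\ell+1}$ and an adapted $\mathcal M_\ell$-valued variable $\nu$ such that

$$
\sum_{t\in I}(\nu_t-1)=0\qquad\text{for every block }I.
$$

This is an identity between functions on $[0,1]$. Let $G_t$ be the sum of $\nu_{t'}-1$ from the start of the current block through time $t$. Then $G$ is adapted, takes finitely many values, and satisfies

$$
\nu-1=G-G\circ T. \tag{11}
$$

Given $A\in\mathcal A$, define an adapted sign $\beta=\beta(\nu,A)$ as follows. Divide each set $Y_C=\{\nu=U_C\}$ into two halves of equal measure, so that the first half either contains $A\cap Y_C$ or is contained in it. Put $\beta=1$ on the first half and $\beta=-1$ on the second. Put $\beta=0$ where $\nu$ is not pure. Then

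$$
\mathbb E[\beta 1_{Y_C}]=0,\qquad
\mathbb E[\beta1_A]=\sum_C\min\{P(Y_C\cap A),P(Y_C\setminus A)\}. \tag{12}
$$

**Lemma 1 (Refinement).** *Assume (8). Let $\nu$ be an approximation of level $\ell=j_a$. Let $A\in\mathcal A$, let $Z$ be a finite-valued adapted variable, and let $\varepsilon>0$ and $2\le q<\infty$. There is an approximation $\nu'$ of some level $\ell'=j_{a'}>\ell$ such that*

$$
G'=G+M+E .
$$

*Here $M$ and $E$ are adapted, each takes finitely many values, and these values are mean-zero dyadic step functions. Moreover:*

1. *Conditionally on $Z$, the variable $M[f]$ has variance proxy $\frac{200}{3}\sum_{a\le i<a'}Q_i(f)$ for every $f\in\mathcal H$.*
2. *$\|E[f]\|_{L^q(P)}\le\varepsilon\|f\|_*$ for every $f\in\mathcal H$.*
3. *With probability at least $1-\varepsilon$, we have $\nu'=U_{C'}$ for a cell $C'$ of level $\ell'$ contained in the support of $\nu$, and $r_{\ell'}=\beta(\nu,A)$ on $C'$ whenever $\beta(\nu,A)\ne0$.*

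The lemma is proved in Appendix C. We now deduce Theorem 2.

### 4.3 Passage to the limit

Choose a sequence $(A_m)$ that runs through a countable generating family of $\mathcal A$ and repeats each member infinitely often. Start with $\nu^{(0)}=1$ and a block system of size $2$. At stage $m\ge1$, apply Lemma 1 to $\nu^{(m-1)}$ with

$$
A=A_m,\qquad Z=(M^{(1)},\dots,M^{(m-1)}),\qquad \varepsilon=\varepsilon_m=2^{-m-2},\qquad q=m+1 .
$$

Let $\ell_m$ be the level of $\nu^{(m)}$, and let $I_m$ be its closed support.

By property 3 and the Borel–Cantelli lemma, the intervals $I_m$ are almost surely eventually nested. Their lengths tend to zero, so they converge to a point $\Phi$. This point is $\mathcal A$-measurable, and

$$
P(\Phi\notin I_m)\le\sum_{k>m}\varepsilon_k=\varepsilon_m. \tag{13}
$$

Equation (11) gives $\mathbb E\nu^{(m)}=1$. For continuous $f$, we have $\nu^{(m)}[f]\to f\circ\Phi$ boundedly and almost surely. Hence $\Phi$ is uniformly distributed. Jensen's inequality gives $\|\nu^{(m)}[f]\|_2\le\|f\|_2$, so by density

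$$
\nu^{(m)}[f]\longrightarrow f\circ\Phi\quad\text{in }L^2(P),\qquad f\in L^2[0,1].
$$

For $f\in\mathcal H$ we have

$$
G^{(m)}[f]=\sum_{k\le m}M^{(k)}[f]+\sum_{k\le m}E^{(k)}[f].
$$

Each index $i$ occurs in property 1 at exactly one stage. The first sum is therefore a martingale with variance proxy $\frac{200}3\|f\|_*^2$, and it converges in every $L^q$ with $q<\infty$. The second sum converges in every such $L^q$ by property 2, since its finitely many initial terms are bounded. Its $L^2$ norm is at most $\frac14\|f\|_*$.

The limit $g_f$ thus satisfies

$$
\|g_f\|_2\le\Big(\sqrt{200/3}+\tfrac14\Big)\|f\|_*\le8.5\,\|f\|_* .
$$

Passing to the limit in (11) proves (9).

### 4.4 Invertibility of $\Phi$

Put $\beta^{(m)}=\beta(\nu^{(m-1)},A_m)$. Property 3 at stages $m-1$ and $m$, together with (13), gives

$$
P\big(r_{\ell_m}(\Phi)\ne\beta^{(m)}\big)\longrightarrow0 .
$$

Fix a member $A$ of the generating family. Since $\Phi$ is uniform, the functions $r_{\ell_m}(\Phi)$ are orthonormal. Bessel's inequality gives $\mathbb E[1_Ar_{\ell_m}(\Phi)]\to0$. Hence $\mathbb E[1_A\beta^{(m)}]\to0$ along the stages with $A_m=A$.

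By (12), along these stages $A$ differs by a set of measure $o(1)$ from a union of sets $\{\nu^{(m-1)}=U_C\}$. Here we use that $\nu^{(m-1)}$ is pure with probability tending to one. By (13), that union differs by a set of measure $o(1)$ from the corresponding union of sets $\{\Phi\in C\}$.

Thus $A$ is $\Phi$-measurable modulo null sets, and so $\Phi$ generates $\mathcal A$. A measure-preserving map between standard probability spaces that generates the whole $\sigma$-algebra is an isomorphism modulo null sets. This completes the proof of Theorem 2. ∎

## 5 Superefficiency: The Case of Critical Sobolev Integrands

We now prove Theorem 1(a). Let $\gamma:[0,1]\to\Omega$ be the Hilbert curve, or the identity when $s=1$. It preserves measure, is injective off a null set, and is Hölder continuous with exponent $1/s$ (see [7]). In this section, implicit constants depend only on $s$.

It suffices to treat real integrands. Take $\mathcal H=H^{s/2}(\mathbb R^s)$, with the map $B\mapsto B\circ\gamma$, and take $j_i=i$. Put $\rho_i=2^{i/s}$ and

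$$
w_i(\xi)=
\begin{cases}
|\xi|^{s+1}/\rho_i,&|\xi|\le\rho_i,\\
\rho_i^{\,s},&|\xi|>\rho_i .
\end{cases}
$$

Let $u,v$ be as in (8), and let $\psi=(u-v)\circ\gamma^{-1}$, extended by zero outside $\Omega$. Then

$$
\int\psi=0,\qquad\|\psi\|_1\le2,\qquad\|\psi\|_2^2\le2^{i+3}.
$$

The support of $\psi$ has diameter $\lesssim1/\rho_i$. Consequently $|\widehat\psi(\xi)|\lesssim|\xi|/\rho_i$, and

$$
\int_{\mathbb R^s}\frac{|\widehat\psi|^2}{w_i}\,d\xi
\lesssim\frac1{\rho_i}\int_{|\xi|\le\rho_i}|\xi|^{1-s}\,d\xi+\rho_i^{-s}\|\psi\|_2^2\lesssim1 .
$$

By the Plancherel and Cauchy–Schwarz inequalities, (8) holds with

$$
Q_i(B)=C\int w_i|\widehat B|^2\,d\xi
$$

for a suitable $C=C(s)$. Summing two geometric series gives

$$
\sum_{i\ge0}w_i(\xi)=|\xi|^{s+1}\sum_{\rho_i\ge|\xi|}\rho_i^{-1}+\sum_{\rho_i<|\xi|}\rho_i^{\,s}\lesssim|\xi|^s .
$$

Therefore $\|B\|_*\lesssim\|B\|_{H^{s/2}(\mathbb R^s)}$.

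Apply Theorem 2 and take $\Psi=\gamma\circ\Phi$. Equation (9) becomes (3) for $F=\Psi T\Psi^{-1}$. Using (4) and minimizing over extensions of $B$ gives (5). This completes the proof of Theorem 1. ∎

## 6 Superefficiency: The Case of Reproducing Kernels

For spaces of continuous functions, the constant can be made independent of the dimension.

**Theorem 3 (Dimension-Free Superefficiency).** *Let $\Gamma$ be a continuous real positive semidefinite kernel on $\Omega$, with Hilbert space $H_\Gamma$. Put*

$$
d(x,y)^2=\Gamma(x,x)+\Gamma(y,y)-2\Gamma(x,y),\qquad \Delta=\max_{x,y}d(x,y).
$$

*Every ergodic system has a conjugate $F$ on $\Omega$ such that*

$$
\sigma_B(N)\le\frac{300\,\Delta^2\|B\|_\Gamma^2}{N^2}\qquad(B\in H_\Gamma,\ N\ge1). \tag{14}
$$

*For each such $B$, Eq. (3) has a solution in $\bigcap_{q<\infty}L^q$.*

To prove this, recall that $|B(x)-B(y)|\le\|B\|_\Gamma\,d(x,y)$. By uniform continuity, we can choose $0=j_0<j_1<\cdots$ so that

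$$
d(\gamma(t),\gamma(t'))\le8^{-i}\Delta\qquad\text{whenever }|t-t'|\le2^{1-j_i}.
$$

Then $B\circ\gamma$ satisfies (8) with $Q_i(B)=64^{-i}\Delta^2\|B\|_\Gamma^2$. Theorem 2 and (4) give (14), because $4\cdot8.5^2\cdot\frac{64}{63}<300$. ∎

Countably many continuous kernels can be handled by one map, by taking their sum with sufficiently small positive coefficients. Thus one generator serves all Sobolev spaces of dominating mixed smoothness $r>1/2$. No generator serves such a space with $r<1/2$, by the proof of (7) applied to the first coordinate of $X_t$.

Theorem 3 also transfers to the product Chebyshev density on $[-1,1]^s$, through the homeomorphism $x_i\mapsto-\cos\pi x_i$. For example, each Chebyshev map of degree at least $2$ has a conjugate on $[-1,1]$, with the same invariant density, that is superefficient for every polynomial.

## 7 Physical Meaning of Universal Superefficiency

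Following [1], regard $B(X_n)-\langle B\rangle$ as the velocity of a particle, with $B$ real. Under (3), its displacement after $N$ steps is $g(X_0)-g(X_N)$. Suppose that $T$ is mixing. Then (3) gives

$$
c_0(B)+2\sum_{j=1}^nc_j(B)=2\big(c_n(g)-c_{n+1}(g)\big)\longrightarrow0,
$$

$$
N^2\sigma_B(N)=2\big(c_0(g)-c_N(g)\big)\longrightarrow2c_0(g).
$$

Thus Umeno's condition (2), which says that the diffusion coefficient vanishes, holds for all observables in $H^{s/2}$ simultaneously. The rate $1/N^2$ is exact for every nonconstant observable in this space.

Sharp counting observables behave differently. Suppose (3) holds for the indicator of a set of volume $\alpha\in(0,1)$. Then $e^{2\pi ig}$ is an eigenfunction with eigenvalue $e^{2\pi i\alpha}\ne1$, which is impossible for a mixing map. This classical obstruction is recalled in [4]. It explains why our approximations must include occasional mixtures of two adjacent cells. These mixtures absorb the fractional remainder in each block, at a small cost to smooth integrands.

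## 8 Summary and Conclusions

Umeno's theorem decides whether a given generator is superefficient for a given integrand. Theorem 1 decides which isotropic smoothness spaces can be served by a single generator. The threshold is $s/2$, it is attained, and it is the same for every ergodic system. Theorem 3 gives a dimension-free bound for every continuous kernel.

The maps constructed here are only measurable, and we do not give an efficient method for evaluating them. We also leave open the endpoint $r=1/2$ for dominating mixed smoothness when $s\ge2$.

## Appendix A. Derivation of the Rounding Estimate

We use the following result [11, Theorem 19 of the arXiv version].

> Let the edges of a finite rooted tree be labeled by vectors of Euclidean norm at most $1$. There is a random assignment of signs to the edges such that the signed sum $S$ along any path from the root satisfies $\mathbb E\exp((S\cdot w)^2/100)\le2$ for every unit vector $w$.

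Multiply all signs by one independent fair sign. Then $X=S\cdot w$ is symmetric, and $\mathbb EX^{2n}\le100^nn!$. Since $(2n)!\ge2^n(n!)^2$, expanding the exponential gives $\mathbb Ee^{\lambda X}\le e^{50\lambda^2}$. Thus $X$ has variance proxy $100$.

Apply this to the tree of all strings of bounded length over a finite set of vectors. We obtain a rule that signs each vector on arrival, using a finite-valued random seed. For any fixed input string, every prefix sum has variance proxy $100$ in every unit direction.

**Lemma 2 (Rounding).** *Let $Q$ be a nonnegative quadratic form on a real vector space $V$. Consider a finite collection of lists, each consisting of $2^k$ linear functionals on $V$. Suppose that any two entries $b,b'$ of the same list satisfy $|b(h)-b'(h)|^2\le Q(h)$ for all $h\in V$.*

*For each horizon $n$, there is a rule that selects an entry $b_t$ of the $t$-th input list, using only the first $t$ lists and a finite-valued random seed. For any fixed input sequence, any $h\in V$ and any $t\le n$, the sum*

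$$
\sum_{t'\le t}(b_{t'}-\bar b_{t'})(h)
$$

*has variance proxy $\frac{100}3Q(h)$. Here $\bar b_t$ is the average of the $t$-th list.*

The proof is by repeated halving. Form the Hilbert space obtained from $(V,Q)$ by quotienting out the null space and completing. The finitely many differences $b-b'$ are represented there by vectors of norm at most $1$. These span a finite-dimensional subspace, and the projection of $h$ onto it has squared norm at most $Q(h)$.

Use independent copies of the signing rule, indexed by $e=k,k-1,\dots,1$. When the current list has $2^e$ entries, pair them and pass each difference $b-b'$ to copy $e$. Keep $b$ if the sign is positive and $b'$ otherwise. The average of the list changes by $2^{-e}\sum\pm(b-b')$.

Conditionally on the seeds of the copies with larger index, the input to copy $e$ is fixed. Its total contribution through time $t$ therefore has conditional variance proxy $100\cdot4^{-e}Q(h)$. Summing over $e$ proves the lemma. ∎

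## Appendix B. Block Systems and Exact Filling

We first construct a block system of size $K\ge2$. An ergodic system on a nonatomic space is aperiodic. By countable separation, there is therefore a set $D\in\mathcal A$ such that

$$
D_0=D\setminus\bigcup_{i=1}^{K^2}T^{-i}D
$$

has positive measure. Call a time $t$ a *signal* if $(1_{D_0})_t=1$. Signals are more than $K^2$ apart, and almost surely they occur infinitely often in both directions.

For consecutive signals $b<b'$, partition $[b+K^2,b'+K^2)$ as follows. Lay down blocks of length $K$ until the next starting time $t$ is at least $b'$. The remaining length $b'+K^2-t$ lies in $(K^2-K,K^2]$. It is therefore a sum of $K$'s and $(K+1)$'s, and we use a fixed such representation. The length of each block is determined by the signals up to its starting time. This gives the required block system.

**Lemma 3 (Filling).** *For each cell $C$ of level $\ell$, let $m_C\ge1$ belong to $2^{-\ell}\mathbb Z$. Suppose that $n=\sum_Cm_C$ is an integer. Then $\sum_Cm_CU_C$ is a sum of $n$ elements of $\mathcal M_\ell$.*

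To see this, place intervals of lengths $m_C$ side by side in $[0,n]$, in the order of the cells. Each unit interval $[k-1,k]$ overlaps at most two of them in positive length, and these are consecutive. Use the overlap lengths as the weights of the $k$-th density. ∎

## Appendix C. Derivation of Lemma 1

Let $K$ be the size of the old block system, and write $\beta=\beta(\nu,A)$. We will choose three integers, in this order: $W\ge1$, then $a'\ge a+2$, then $K'$. Put

$$
\ell'=j_{a'},\qquad r=r_{\ell'},\qquad R=\lceil\log K'\rceil,\qquad J=2^{\ell'}(R+2).
$$

We take $K'>J+2K+1$, so in particular $K'\ge2^{\ell'+1}$. Choose a block system of size $K'$, whose blocks we call *new*. Number the times in a new block by $1,\dots,L$. All sums and counters below restart in each new block.

**Step 1: Opening.** Let $t_1\ge1$ be the first time at which an old block starts, and let $t_2$ be the last time of that old block. Then $t_2\le2K+1$, and $t_2$ is known at time $t_1$.

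For $t<t_1$, let $\widetilde\nu_t$ run cyclically through the pure densities of level $\ell$. If $U_C$ is used $n_C$ times, then

$$
m_C=t_22^{-\ell}-n_C\ge K2^{-\ell}-1\ge1,\qquad\sum_Cm_C=t_2-t_1+1 .
$$

Use Lemma 3 with these masses to define $\widetilde\nu_{t_1},\dots,\widetilde\nu_{t_2}$. For $t>t_2$, put $\widetilde\nu_t=\nu_t$. Then

$$
\widetilde G_t:=\sum_{t'\le t}(\widetilde\nu_{t'}-1)=G_t\qquad(t\ge t_2), \tag{C1}
$$

because both sides vanish at $t_2$. At every time, $\widetilde G_t$ is a sum of at most $2K+1$ terms of the form $u-1$ with $u\in\mathcal M_\ell$.

**Step 2: Labels.** Keep a counter $D_C$, initially zero, for each cell $C$ of level $\ell$. Suppose that $t>t_2$, that $\nu_t=U_C$, and that $|D_C+\beta_t|\le W$. Then put $\eta_t=\beta_t$ and add $\beta_t$ to $D_C$. In all other cases put $\eta_t=0$ and leave the counters unchanged. Define the probability density

$$
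u_t=\widetilde\nu_t(1+\eta_tr).
$$

Its accumulated difference from $\widetilde\nu_t$ is

$$
\Lambda_t:=\sum_{t'\le t}(u_{t'}-\widetilde\nu_{t'})=\sum_CD_C(t)\,U_Cr .
$$

Let $a\le i\le a'-2$, and let $C'\subset C$ be a cell of level $j_{i+1}$. Apply (8) to $U_{C'}(1+r)$ and $U_{C'}$, and average over $C'$. This gives $|(U_Cr)[f]|^2\le Q_i(f)$ for each of the $a'-a-1$ indices $i$. Hence

$$
|\Lambda_t[f]|\le\frac{W2^\ell}{\sqrt{a'-a-1}}\,\|f\|_* . \tag{C2}
$$

We next bound the probability that $\eta\ne\beta$. Consider a deterministic window of $W$ consecutive times. With probability at least $1-W(2K+1)/K'$, it contains none of the first $2K+1$ positions of a new block.

In such a window, a label is refused only when its counter is at $W$ or $-W$. A counter cannot travel between these two values within the window. All refusals for a given cell $C$ therefore have the same sign. Between the first and last refusal, inclusive, the net change of $D_C$ is zero. So the number of refusals is at most

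$$
\zeta_C(W)=\max_I\Big|\sum_{t\in I}\beta_t1_{\{\nu_t=U_C\}}\Big|,
$$

where $I$ ranges over the subintervals of the window.

By (12), the ergodic theorem and bounded convergence, $\mathbb E\zeta_C(W)=o(W)$. These expectations do not depend on $a'$ or $K'$. Stationarity now gives

$$
P(\eta\ne\beta)\le\frac1W\sum_C\mathbb E\zeta_C(W)+\frac{W(2K+1)}{K'} . \tag{C3}
$$

**Step 3: Rounding.** Put $u_t^{(a)}=u_t$. For $i=a,\dots,a'-1$, we obtain $u_t^{(i+1)}$ by conditioning $u_t^{(i)}$ on a cell of level $j_{i+1}$.

To select this cell, list the conditional densities with multiplicities proportional to the probabilities of their cells. These probabilities are dyadic rationals, and only finitely many cases occur. All lists can therefore have the same length $2^k$. The average of the list is $u_t^{(i)}$.

Each entry is $U_C(1+\eta_tr)$ if $j_{i+1}<\ell'$, and $U_C$ if $j_{i+1}=\ell'$. It is thus bounded by $2^{j_{i+1}+1}$. All entries of one list are supported in an interval of length at most $2^{1-j_i}$. Hence (8) applies to any two of them.

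Let $V$ consist of pairs $(f,h)$, where $f\in\mathcal H$ and $h$ is a step function of level $\ell'$. Write $|h|$ for the Euclidean norm of the cell values of $h$. A density $u$ acts on $V$ by $(f,h)\mapsto u[f+h]$. The hypothesis of Lemma 2 holds with

$$
Q(f,h)=2Q_i(f)+8|h|^2 .
$$

Use that lemma to make the selections, with horizon $K'+1$ and an independent seed for each $i$.

The result $\xi_t=u_t^{(a')}$ is a pure density of level $\ell'$, supported within the support of $u_t$. For all $t\le L$, put

$$
M_t=\sum_{t'\le t}(\xi_{t'}-u_{t'}).
$$

Fix the input sequence $(u_t)$ and condition successively on the seeds. We obtain the following variance proxies:

$$
\frac{200}3\sum_{a\le i<a'}Q_i(f)\ \text{ for }M_t[f],\qquad
300a'\ \text{ for }M_t[1_C], \tag{C4}
$$

where $C$ is any cell of level $\ell'$.

**Step 4: Realizing the seeds in $Y$.** The *name* of a new block records its length and, at each of its times, the old block position, the old block length, and the values of $\nu$, $\beta$ and $Z$. There are finitely many names. The name determines the sequence $(u_t)$.

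Let $Y_0\in\mathcal A$ be the event that a new block starts at time $0$. For each name $w$, the measure

$$
D\longmapsto P(D\cap\{\text{name}=w\})
$$

on the $\mathcal A$-measurable subsets of $Y_0$ is nonatomic. Lyapunov's convexity theorem says that a finite-dimensional nonatomic vector measure has convex range. We can therefore partition $Y_0$ into $\mathcal A$-measurable sets that divide all these measures in any prescribed proportions.

Take the proportions to be the joint distribution of the seeds in Step 3. This defines a seed that is adapted at the start of each new block and independent of that block's name.

By stationarity, the seed of the block containing time $0$ is independent of the pair consisting of its name and the position of $0$. This pair determines $Z_0$. Property 1 now follows from (C4).

**Step 5: Closing.** For each cell $C$ of level $\ell'$, define

$$
d_C(t)=\sum_{t'\le t}(\xi_{t'}-1)[1_C]=(\widetilde G_t+\Lambda_t+M_t)[1_C].
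$$

Let $\tau$ be the smaller of $L-J$ and the first time at which some $|d_C(t)|$ exceeds $R$. Say that the block *fails* if $\tau<L-J$.

Put $\nu'_t=\xi_t$ for $t\le\tau$. Each $d_C$ changes by at most $1$ per step, so

$$
m_C=(L-\tau)2^{-\ell'}-d_C(\tau)\ge(R+2)-(R+1)=1 .
$$

These masses belong to $2^{-\ell'}\mathbb Z$ and sum to $L-\tau$. Use Lemma 3 to fill the remaining times. Then $\sum_{t=1}^L(\nu'_t-1)=0$.

Every choice at time $t$ uses only the block length, the seed, and adapted data up to time $t$. Thus $\nu'$ is an approximation of level $\ell'$. Both $M$ and $E:=G'-G-M$ are adapted and finite-valued, and their values are mean-zero dyadic step functions.

**Step 6: Choice of parameters.** Choose $W$ so that the first term in (C3) is less than $\varepsilon/2$. Then choose $a'$ so that the coefficient in (C2) is less than $\varepsilon/2$. Keep these fixed and let $K'\to\infty$.

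We have $|(\widetilde G_t+\Lambda_t)[1_C]|\le2K+1+W$. By (C4), Step 4 and a union bound, the probability $\pi$ that the block containing $0$ fails satisfies, for large $K'$,

$$
\pi\le2(K'+1)2^{\ell'}\exp\Big(-\frac{(R-2K-1-W)^2}{600a'}\Big).
$$

This decays faster than every power of $K'$.

Let $\mathcal N$ be the event that the position of time $0$ is at most $2K+1$ or greater than $\tau$. Then

$$
P(\mathcal N)\le\frac{2K+1+J}{K'}+\pi=O\Big(\frac{\log K'}{K'}\Big).
$$

Outside $\mathcal N\cup\{\eta\ne\beta\}$, we have $\nu'=\xi$, and its support lies in that of $\nu(1+\beta r)$. Together with (C3), this proves property 3 for large $K'$.

Outside $\mathcal N$, Eq. (C1) gives $E=\Lambda$. By (C2), this part contributes at most $\frac\varepsilon2\|f\|_*$ to the norm in property 2.

It remains to estimate $E=G'-G-M$ on $\mathcal N$. Suppose first that the block does not fail. By summing from the start of the block or from its end, we write $G'$, up to sign, as a sum of at most $J+2K+1$ terms $\nu'_t-1$. If the block fails, at most $K'+1$ terms are needed. Hence (10) gives

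$$
\|G'[f]1_{\mathcal N}\|_q\le\sqrt{a'}\Big((J+2K+1)P(\mathcal N)^{1/q}+(K'+1)\pi^{1/q}\Big)\|f\|_* .
$$

The coefficient tends to zero.

Finally, (10) and (C4) bound $\|G[f]\|_{2q}+\|M[f]\|_{2q}$ by a constant times $\|f\|_*$, with a constant independent of $K'$ and $f$. Hölder's inequality gives

$$
\|(G+M)[f]1_{\mathcal N}\|_q\le P(\mathcal N)^{1/(2q)}\|(G+M)[f]\|_{2q}=o(1)\,\|f\|_*,
$$

uniformly in $f$. Property 2 follows for large $K'$, and Lemma 1 is proved. ∎
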